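\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\def\wbp{w_{B_p}}
\def\wbpt{w_{B_p}^t}
\def\wbarpt{\bar{w}_{B_p}^t}
\def\wstar{w^\star}

\title{A short convergence proof for distributed block coordinate descent
on $l_1$ regularized linear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed block coordinate descent (DBCD) method of Mahajan, Keerthi and
Sundararajan combines non-quadratic local models, inexact local solutions, line
search, and cyclic or greedy variable selection. Its convergence theorem was
proved by rewriting each step as an exact quadratic minimization and then
invoking three theorems of Tseng and Yun. In this paper we give a direct proof
that takes about a page and uses only elementary facts on convex functions. The
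main idea is that the local stopping test bounds how much the linearized
objective can gain from any one variable. Adding these bounds over the variables
gives a single inequality, valid for both selection schemes, which yields global
convergence as well as the linear rate. The proof drops one of the original
assumptions and gives an explicit rate that holds from the start. Under cyclic
selection the Q-linear rate is per cycle; an example shows that it cannot hold
per iteration.
\end{abstract}

\noindent{\bf Keywords:} Distributed learning, $l_1$ regularization, linear convergence

\section{Introduction}
\label{sec:intro}

When a sparse linear classifier is trained on a cluster, communication often
costs more than computation. It then pays to let each node do substantial work on
its own features before the nodes exchange anything. The DBCD method of
\citet{mahajan2014} is built on this principle. Each node picks some of its
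variables and approximately minimizes a model of the objective over them, and one
line search is done along the combined direction.

The main theorem of \citet{mahajan2014} says that the method converges, and that
it does so linearly if the loss is strongly convex. Their proof is a reduction:
the convergence analysis itself is contained in Theorems 1--3 of
\citet{tseng2009}, a long development that also covers non-convex problems.
{\em In this paper we prove the DBCD theorem from first principles, with one
short argument that serves both selection schemes and both conclusions.}

Section~\ref{sec:generic} sets up the problem and the algorithm, and lists our
contributions. Section~\ref{sec:rw} reviews earlier analyses and the ideas we take
from them. Section~\ref{sec:motiv} explains the idea of the proof.
Section~\ref{sec:dbcd} specifies the steps of DBCD and states the theorem, and
Section~\ref{sec:conc} concludes. The complete proof is in the appendix.

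\section{A generic algorithm}
\label{sec:generic}

We keep the notation of \citet{mahajan2014}. All norms $\|\cdot\|$ are Euclidean.

{\bf Problem formulation.}
Given examples $x_i\in R^m$ with labels $c_i\in\{1,-1\}$, $i=1,\ldots,n$, and a
constant $\lambda>0$, the training problem is
\begin{equation}
\min_{w\in R^m} F(w)=f(w)+u(w),\qquad
f(w)=\frac1n\sum_i \ell(w^Tx_i;c_i),\qquad u(w)=\lambda\sum_j|w_j|.
\label{minF}
\end{equation}
The loss $\ell(\cdot\,;c)$ is non-negative and convex, with a Lipschitz continuous
derivative. Hence $f$ is convex and $g=\nabla f$ is Lipschitz continuous. Since
$F\ge u$, the level sets of $F$ are compact, and a minimizer exists. We fix one,
$\wstar$. For an iterate $w^t$ we write
\[
g^t=g(w^t),\qquad e_t=F(w^t)-F(\wstar).
\]

{\bf Generic algorithm.}
The indices $1,\ldots,m$ are partitioned into non-empty sets $B_1,\ldots,B_P$, one
per node, and $\wbp$ is the part of $w$ held by node $p$. Algorithm~\ref{GA}
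shows the iteration. We omit the communication step, which does not affect the
iterates, and the termination test, which can only cut the sequence short at a
solution. The direction $d^t$ vanishes outside $S^t=\cup_p S_p^t$.

\begin{algorithm}[ht]
\caption{The distributed iteration of \citet{mahajan2014}\label{GA}}
Start from any $w^0$\;
\For{$t=0,1,\ldots$}{
(a) Each node $p$ picks a non-empty working set $S_p^t\subset B_p$\;
(b) Each node $p$ builds a model $f_p^t$ and approximately minimizes
$f_p^t(\wbp)+u(\wbp)$, holding $w_j=w_j^t$ for $j\in B_p\setminus S_p^t$.
With $\wbarpt$ the result, it sets $d_{B_p}^t=\wbarpt-\wbpt$\;
(c) The nodes find a common step size $\alpha^t$ and set $w^{t+1}=w^t+\alpha^td^t$\;
}
\end{algorithm}

{\bf Contributions.}
\begin{enumerate}
\item We give a self-contained proof of the DBCD convergence theorem. It needs no
reduction to quadratic models, no comparison of the directions given by different
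models, no error bound on a proximal residual, and no subsequence argument.
\item We do not use the mean value assumption {\bf P2} of \citet{mahajan2014}, and
our contraction factor is explicit and global.
\item We show that, for Gauss-Seidel selection, the Q-linear rate in the original
statement has to be read per cycle.
\end{enumerate}

\section{Related Work}
\label{sec:rw}

The only earlier proof of the whole theorem that we know is the original one.
Later analyses cover some of the features of DBCD; Table~\ref{tab:comp} lists the
closest. We comment on them below and say what we borrow.

\medskip
\noindent{\bf Coordinate Gradient Descent~\citep{tseng2009}}
This theory treats exactly solved quadratic models. Global convergence is proved
by a subsequence argument. Linear convergence is proved separately for the
Gauss-Seidel and Gauss-Southwell-$q$ rules, using a local error bound and lemmas
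that compare the subproblems defined by two different matrices. To apply it,
\citet{mahajan2014} absorb the non-linearity of $\nabla f_p^t$ and the error of the
local solver into an artificial Hessian. For convex $f$, complexity bounds with
quadratic models were given by \citet{tseng2009b} for the greedy rule and by
\citet{yun2014} for the cyclic rule. Our lower bound on the Armijo step is the
standard one from this line of work.

\medskip
\noindent{\bf Composite Gradient Methods~\citep{nesterov2013}}
Nesterov obtains rates by evaluating a model on the segment from the iterate to a
minimizer. The last step of our proof is this argument. \citet{lee2019,lee2020}
combine it with line search and inexactly solved quadratic models, for one block
and for randomly sampled blocks; their proofs are the closest to ours in spirit.
Short analyses of greedy and randomized proximal coordinate descent with fixed
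step sizes are due to \citet{nutini2015} and \citet{karimi2016}.

\medskip
\noindent{\bf Upper Bound Minimization~\citep{hong2017}}
These authors pair a sufficient descent estimate with a cost-to-go estimate for
each selection rule. Their models must majorize $f$, so that unit steps can be
taken. \citet{li2018} give linear rates for cyclic methods in the strongly convex
case. Like these works, we control the change of the gradient during a cycle by
the lengths of the steps. Bounding a subgradient by the step length is also the
relative error condition of \citet{attouch2013}.

\medskip
\noindent{\bf Non-quadratic Models~\citep{hua2016,yang2019}}
\citet{hua2016} prove convergence and an R-linear rate for Bregman models under
the Gauss-Seidel rule. \citet{yang2019} allow strictly convex models, inexact
solutions and line search, and show that limit points are stationary under cyclic
or random selection.

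\begin{table}[ht]
\centering
\caption{Settings and rates of selected analyses of block coordinate descent.}
\label{tab:comp}
\smallskip
{\small
\begin{tabular}{|l|l|l|l|}\hline
{\bf Analysis} & {\bf Local model} & {\bf Selection} & {\bf Rate}\\ \hline
\citet{tseng2009} & Quadratic & Cyclic, greedy & Locally linear\\
\citet{hua2016} & Bregman & Cyclic & R-linear\\
\citet{hong2017} & Upper bound on $f$ & Cyclic, greedy & Sub-linear\\
\citet{yang2019} & Strictly convex & Cyclic, random & None\\
\citet{lee2020} & Quadratic & Random & Linear in expectation\\ \hline
This paper & Any satisfying {\bf P1} & Cyclic, greedy & Globally linear\\ \hline
\end{tabular}}
\end{table}

\section{The proof: Motivation}
\label{sec:motiv}

The usual quick route to a linear rate is to bound a subgradient of $F$ at
$w^{t+1}$ by the length of the step. Two features of DBCD block this route. First,
the local solver provides a subgradient of $u$ at $w^t+d^t$, but the line search
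may stop short of that point, and $\partial u$ jumps at zero. Second, the greedy
scheme ranks the variables using one-variable quadratics, while the step is
computed from a different, coupled model.

Both difficulties disappear if we work with the change in the linearized objective
when variable $j$ alone moves by $s$:
\begin{equation}
\phi_j^t(s)=g_j^t\,s+\lambda|w_j^t+s|-\lambda|w_j^t|.
\label{phi}
\end{equation}
This convex function depends on neither the model nor the step size. For a
selected variable, the stopping test provides a small subgradient of $\phi_j^t$ at
$d_j^t$. A subgradient bounds a convex function from below on the whole line, so it
does not matter where the line search stops, or which quadratic is added to
$\phi_j^t$ for ranking. The bound then reaches every variable, because a
Gauss-Seidel cycle selects them all, and the greedy scheme skips only those that
promise less than a selected one.

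\section{DBCD method}
\label{sec:dbcd}

We now specify the three steps of Algorithm~\ref{GA} as in
\citet{mahajan2014},\footnote{We correct two evident misprints in that paper. The
variables held fixed in step (b) are those in $B_p\setminus S_p^t$, and the terms
in $u$ in (\ref{ls}) carry no further factor $\lambda$.} and state the theorem.

\subsection{Function approximation}
\label{subsec:func}

Let $g_p^t=\nabla f_p^t$. The models have to satisfy the following condition.

{\bf P1.} There are constants $L\ge\mu>0$ such that, for all $p$ and $t$, the
function $f_p^t$ is differentiable and $\mu$-strongly convex, $g_p^t$ is
$L$-Lipschitz continuous, and $g_p^t(\wbpt)=g_{B_p}^t$.

By enlarging $L$ we make it a Lipschitz constant for $g$ as well.

{\bf Approximate stopping.}
Step (b) accepts $\wbarpt$ if, for every $j\in S_p^t$, there is a subgradient
$\xi_j$ of $\lambda|\cdot|$ at $w_j^t+d_j^t$ such that
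\begin{equation}
\delta_j=\big(g_p^t(\wbarpt)\big)_j+\xi_j
\quad\mbox{satisfies}\quad |\delta_j|\le\frac{\mu}{2}\,|d_j^t|.
\label{appopt}
\end{equation}
Any local solver may be used to find such a point.

\subsection{Variable selection}
\label{subsec:varsel}

{\bf Gauss-Seidel scheme.}
The iterations are grouped into cycles. For a cycle of length $T$, each $B_p$ is
split into $T$ non-empty parts, which serve in turn as $S_p^t$. Thus $T\le m$. The
length and the splits may vary from cycle to cycle. DBCD uses random splits into
equal parts; our proof applies to any splits.

{\bf Distributed greedy scheme.}
With a fixed $\nu>0$, variable $j$ receives the score
\begin{equation}
\bar q_j=\min_{s\in R}\Big\{\phi_j^t(s)+\tfrac12(H_{jj}^t+\nu)s^2\Big\},
\label{score}
\end{equation}
and each node selects a prescribed number of its variables with the lowest scores.
Here $H^t$ is the Hessian of $f$ at $w^t$, or a generalized Hessian for losses such
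as the squared hinge. We use only that $0\le H_{jj}^t\le L$.

A {\em round} means one cycle of the Gauss-Seidel scheme, or one iteration of the
greedy scheme. In either case a round has at most $m$ iterations, and it selects no
variable twice. The Gauss-Seidel scheme has no parameter $\nu$, and for it we put
$\nu=L$.

\subsection{Line search}
\label{subsec:ls}

Fix $\beta,\sigma\in(0,1)$. The step size $\alpha^t$ is the first $\alpha$ among
$1,\beta,\beta^2,\ldots$ for which
\begin{equation}
F(w^t+\alpha d^t)\le F(w^t)+\alpha\sigma\Delta^t,\quad\mbox{where}\quad
\Delta^t=(g^t)^Td^t+u(w^t+d^t)-u(w^t).
\label{ls}
\end{equation}

\subsection{Convergence}
\label{subsec:conv}

The following is Theorem 1 of \citet{mahajan2014}, without their assumption
{\bf P2} that differences of $g_p^t$ have a mean value representation by a matrix
$\hat H\ge\mu I$. We prove it in the appendix.

\medskip
\noindent{\bf Theorem 1.} {\em Let Algorithm~\ref{GA} use either scheme of
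Subsection~\ref{subsec:varsel}, models satisfying {\bf P1}, the stopping
test~(\ref{appopt}) and the line search~(\ref{ls}).
\begin{enumerate}
\item[(i)] The algorithm is well defined: step (b) has an acceptable point, and the
line search ends after finitely many trials.
\item[(ii)] $F(w^t)$ decreases to $F(\wstar)$, and every accumulation point of
$\{w^t\}$ solves~(\ref{minF}).
\item[(iii)] If $f$ is strongly convex, the objective values converge Q-linearly
over rounds: there is a $\rho<1$ such that $e_{\tau'}\le\rho\,e_\tau$ whenever
consecutive rounds start at iterations $\tau$ and $\tau'$. The whole sequence
$\{w^t\}$ converges to $\wstar$ at least R-linearly.
\end{enumerate}}

{\bf Remark on the Q-linear rate.}
For the greedy scheme, (iii) says that $e_{t+1}\le\rho\,e_t$ for all $t$. For the
Gauss-Seidel scheme it gives one contraction per cycle, which is also the sense of
the result of \citet{tseng2009} on which the original proof rests. The original
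statement does not mention cycles, but read per iteration it would be false.

To see this, let $P=1$ and $m=n=2$, let $x_1,x_2$ be the unit coordinate vectors,
and take $c_1=c_2=1$, $\ell(y;c)=(y-c)^2$ and $\lambda=\frac12$. Then $f$ is
strongly convex, $\wstar=(\frac12,\frac12)$, and
$F(w)=\frac12\|w-\wstar\|^2+\frac34$ for $w\ge0$. Start at $w^0=(1,\frac12)$, use
$T=2$, and solve step (b) exactly with $f_1^t(w)=f(w)+\frac12\|w-w^t\|^2$, which
satisfies {\bf P1} and {\bf P2}. Selecting variable 1 gives
$d_1^t=-\frac12(w_1^t-\frac12)$, so $w_1^t>\frac12$ and $e_t>0$ for all $t$.
Selecting variable 2 gives $d^t=0$. Hence $e_{t+1}/e_t=1$ once in every cycle,
whatever the random order.

\section{Conclusion}
\label{sec:conc}

We have derived the DBCD convergence theorem from one lower bound on the
linearized objective, taken a variable at a time. The constants were chosen to keep
the argument short. In particular, they do not improve with the size of the working
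sets. A bound that reflects this size and the number of nodes, as asked for by
\citet{mahajan2014}, would need a finer analysis.

\appendix
\section*{Proof of Theorem 1}

By (\ref{phi}) and (\ref{ls}), $\phi_j^t(0)=0$ and $\Delta^t=\sum_j\phi_j^t(d_j^t)$.

\medskip
\noindent{\bf The stopping test.}
The local problem is strongly convex, so it has a minimizer, and this point passes
(\ref{appopt}) with all $\delta_j=0$. Now take any accepted points. For $j\in S^t$
let $v_j=g_j^t+\xi_j$, which is a subgradient of $\phi_j^t$ at $d_j^t$, and let
$v_j=0$ otherwise. For $j\in S_p^t$ we have
$v_j=\delta_j-\big(g_p^t(\wbarpt)-g_p^t(\wbpt)\big)_j$. Since $d^t$ vanishes
outside $S^t$, (\ref{appopt}) and {\bf P1} give
\[
v^Td^t\le\tfrac\mu2\|d^t\|^2-\mu\|d^t\|^2,\qquad
|v_j|\le(\tfrac\mu2+L)\|d^t\|\le2L\|d^t\|.
\]
For any $z$ vanishing outside $S^t$, the subgradient inequality therefore yields
\[
\sum_j\phi_j^t(z_j)\ge\Delta^t+v^T(z-d^t)\ge\Delta^t+\tfrac\mu2\|d^t\|^2+v^Tz .
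\]
Taking $z=0$, and then $z$ with a single non-zero entry, we get
\begin{align}
\tfrac\mu2\|d^t\|^2&\le-\Delta^t,\label{dsmall}\\
\phi_j^t(s)&\ge\Delta^t-2L\|d^t\|\,|s|\qquad(j\in S^t,\ s\in R).\label{onevar}
\end{align}

\noindent{\bf The line search.}
Let $0<\alpha\le1$. By convexity,
$f(w^t+\alpha d^t)-f(w^t)\le\alpha\,g(w^t+\alpha d^t)^Td^t$. Using the Lipschitz
continuity of $g$, the convexity of $u$, and then (\ref{dsmall}),
\[
F(w^t+\alpha d^t)-F(w^t)\le\alpha\Delta^t+L\alpha^2\|d^t\|^2
\le\alpha\,(1-2L\alpha/\mu)\,\Delta^t .
\]
As $\Delta^t\le0$, (\ref{ls}) holds for all $\alpha\le a$, where
$a=(1-\sigma)\mu/(2L)<1$. So backtracking ends with $\alpha^t\ge\beta a$. This
proves (i), and shows that
\begin{equation}
e_t-e_{t+1}\ge-\sigma\beta a\,\Delta^t\ge0 .
\label{descent}
\end{equation}

\noindent{\bf One round.}
Consider a round $\tau\le t<\tau'$, and put $\eta=-\sum_{\tau\le t<\tau'}\Delta^t$
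and $r=\sqrt{2\eta/\mu}$. The directions of the round have disjoint supports, and
their squared norms add up to at most $r^2$ by (\ref{dsmall}). Hence $\|d^t\|\le r$
and $\|w^t-w^\tau\|\le r$ throughout the round. A variable $j$ selected at
iteration $t$ still has $w_j^t=w_j^\tau$, so (\ref{onevar}) gives
\begin{equation}
\phi_j^\tau(s)=\phi_j^t(s)+(g_j^\tau-g_j^t)s\ \ge\ -\eta-3Lr|s|
\ \ge\ -A\eta-\tfrac\nu2s^2,\qquad A=1+\frac{9L^2}{\mu\nu},
\label{selected}
\end{equation}
where the last step uses $3Lr|s|\le 9L^2r^2/(2\nu)+\nu s^2/2$.

In the Gauss-Seidel scheme every variable is selected during the round. In the
greedy scheme, (\ref{selected}) and $H_{jj}^\tau\ge0$ give $\bar q_j\ge-A\eta$ for
the selected variables, and hence for all variables, because each node selects its
lowest scores. Since $H_{jj}^\tau\le L$ in (\ref{score}), both schemes satisfy
\begin{equation}
\phi_j^\tau(s)\ge-A\eta-\tfrac{L+\nu}{2}s^2\qquad\mbox{for all $j$ and all $s$.}
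\label{all}
\end{equation}

\noindent{\bf Convergence.}
Let $0<\theta\le1$ and $z=\theta(\wstar-w^\tau)$. The convexity of $f$ and of $F$
gives $\sum_j\phi_j^\tau(z_j)\le F(w^\tau+z)-F(w^\tau)\le-\theta e_\tau$. Sum
(\ref{all}) over $j$ with $s=z_j$, and bound $\eta$ by (\ref{descent}):
\begin{equation}
\theta e_\tau\le K\,(e_\tau-e_{\tau'})+\tfrac{L+\nu}{2}\,\theta^2\,\|w^\tau-\wstar\|^2,
\qquad K=\frac{mA}{\sigma\beta a}.
\label{main}
\end{equation}

By (\ref{descent}), $e_t$ decreases to a limit $e_\infty\ge0$, and the iterates
stay in a level set of $F$, so $\|w^t-\wstar\|\le D$ for some $D$. Letting
$\tau\to\infty$ in (\ref{main}) gives $e_\infty\le\frac{L+\nu}{2}\theta D^2$ for
every $\theta\in(0,1]$. Thus $e_\infty=0$, and (ii) follows from the continuity of
$F$.

If $f$ is $\gamma$-strongly convex, then $\gamma\le L$ and
$\frac\gamma2\|w^t-\wstar\|^2\le e_t$. For $\theta=\gamma/(2(L+\nu))$ the last term
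of (\ref{main}) is at most $\theta e_\tau/2$, and so
\[
e_{\tau'}\le\rho\,e_\tau,\qquad \rho=1-\frac{\gamma}{4K(L+\nu)}\in(0,1).
\]
The first $t$ iterations contain at least $\lfloor t/m\rfloor$ complete rounds.
Therefore $\|w^t-\wstar\|^2\le(2e_0/\gamma)\,\rho^{\lfloor t/m\rfloor}$ for all
$t$, which proves (iii). \hfill$\blacksquare$

\end{document}
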